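# Global Convergence of SMACOF for Multidimensional Scaling from Incomplete Noisy Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric multidimensional scaling is usually carried out by minimizing Kruskal's stress with the SMACOF iteration, started from classical scaling. Stress is nonconvex, nonsmooth and NP-hard to minimize, and the standard theory of SMACOF guarantees only stationarity. We analyze this procedure, without modification, for $n$ random points in a fixed dimension $k\ge2$ whose distances are observed at random with noise of constant level. From $ne^{C\sqrt{\log n}}=n^{1+o(1)}$ distances, both SMACOF and the global minimizer locate every point, to first order, as accurately as least squares would if all other points were known. Without noise, SMACOF recovers the points exactly at a linear rate. Above an explicit sampling threshold, the noisy stress has a unique global minimizer and SMACOF converges to it linearly. For additive noise and $k\ge3$, this threshold is $n^{k/(k-1)}$ distances up to logarithms. Below it, we show that non-global local minima can appear next to the global one.

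## 1 Introduction

Multidimensional scaling (MDS) turns pairwise dissimilarities into coordinates. It is a basic tool in dimension reduction, visualization, graph drawing and sensor localization. In large applications the dissimilarities are noisy, and only a small fraction of them is measured.

Suppose that $\delta_{ij}$ approximates the distance between unknown points $z_i,z_j\in\mathbb R^k$, and let $\omega_{ij}\in\{0,1\}$ record whether it is observed. The standard criterion, going back to Kruskal (1964), is the raw stress

$$S(x)=\sum_{i<j}\omega_{ij}\big(|x_i-x_j|-\delta_{ij}\big)^2. \tag{1.1}$$

Its minimizer is the maximum likelihood estimator under additive Gaussian noise. How accurate is this minimizer, and can it be computed?

Most recovery theory avoids (1.1) by squaring the distances, which produces a low-rank matrix. Classical scaling (Torgerson, 1952) is the resulting spectral method, and its accuracy on complete data is well understood (Li et al., 2020; Vishwanath and Arias-Castro, 2025). Incomplete data can be handled by spectral or convex methods (Drineas et al., 2006; Javanmard and Montanari, 2013; Tasissa and Lai, 2019). In the noiseless case, the last of these needs only $O(n\log^2n)$ random distances.

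In practice, classical scaling often serves only as the starting point for SMACOF, the majorization algorithm for (1.1) due to Guttman (1968) and de Leeuw (1977). For nonnegative dissimilarities, SMACOF decreases the stress and has stationary limit points (de Leeuw, 1988). This does not determine the quality of the limit. Non-global local minima exist (Trosset and Mathar, 1997), and even deciding whether $\min S=0$ is NP-hard (Saxe, 1979). On the statistical side, Trosset and Priebe (2024) prove consistency without rates. Arias-Castro and Vishwanath (2025) give perturbation bounds for the squared-distance criterion, with constants that depend on the instance.

To our knowledge, three questions have remained open, even with complete data. Does SMACOF, started from classical scaling, reach the global minimum in a noisy model? What is the error of each estimated point? Does nonsmoothness create local minima near the truth? We address all three.

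### 1.1 Our contributions

Let $d$ be the number of observations per point and $\sigma$ the noise level.

- If $d\ge e^{C\sqrt{\log n}}$, every global minimizer locates every point within $O(\sigma\sqrt{\log n/d})$. The leading error term is explicit, and under additive Gaussian noise its covariance is the oracle Cramér–Rao bound. SMACOF reaches the same expansion at a linear rate.
- SMACOF converges to the unique global minimizer once $d$ exceeds, by a polylogarithmic factor, $n^{1/(k-1)}$ for additive noise or $n^{2/(3k-2)}$ for multiplicative noise.
- For $k\ge3$, the exponent $1/(k-1)$ is sharp for the absence of nearby non-global local minima.

The main obstacle is that the SMACOF map is discontinuous wherever two adjacent points collide, and many pairs can be closer than the estimation error. Two devices deal with this.

- We work in the $\ell_q$ norm with $q\asymp\log d$. Sampling errors are still small as operators on $\ell_q$, and $\ell_q$ controls $\ell_\infty$ up to a small power of $d$. The jumps caused by collisions can then be treated as adversarial.
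- To exclude collisions at the minimizer, we vary one true point while freezing all other randomness. The positions that cause a given collision form a set of tiny diameter.

### 1.2 Other related work

Demaine et al. (2021) and Bakshi et al. (2023) give worst-case approximation algorithms for a weighted stress. Their algorithms are different from SMACOF. For the smooth squared-distance criterion with complete noiseless data, the landscape becomes benign when extra dimensions are allowed (Criscitiello et al., 2025; Yan and Zhao, 2026).

Row-wise control of unregularized iterations is familiar from matrix completion, where it is obtained by leave-one-out arguments (Ma et al., 2020; Chen, Liu and Li, 2020). Those arguments compare trajectories of a smooth map, so they do not apply directly here. We use their idea of decoupling a single point in Appendices B and D. Comparing an estimator with its linearization, point by point, follows Abbe et al. (2020). Concentration of stiffness matrices appears in Jordán and Tanigawa (2022). Interpolation between a spectral gap and an $\ell_\infty$ bound is classical for Markov operators.

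### 1.3 Notations

Constants $c,C,c_0,C_0,\dots$ depend only on $k$ and the parameter $A$ of Section 2.2. Unnumbered constants may change between occurrences. An $n\times n$ matrix acts on a configuration coordinate by coordinate.

| Symbol | Meaning |
|---|---|
| $x$, $X$, $x_{ij}$ | a configuration in $(\mathbb R^k)^n$, its $n\times k$ matrix, and $x_i-x_j$ |
| $\lvert v\rvert$, $u(v)$ | the Euclidean norm and $v/\lvert v\rvert$ |
| $\lVert x\rVert_q$, $\lVert x\rVert_\infty$ | $(n^{-1}\sum_i\lvert x_i\rvert^q)^{1/q}$ and $\max_i\lvert x_i\rvert$ |
| $\lVert M\rVert$, $\lVert M\rVert_{q\to q}$ | the spectral norm and the operator norm for $\lVert\cdot\rVert_q$ |
| $P$ | the centering matrix $I-\mathbf 1\mathbf 1^\top/n$ |
| $\operatorname{dist}(x,y)$ | $\min_g\lVert gx-y\rVert_\infty$ over isometries $g$ of $\mathbb R^k$ |
| $\mathcal L[M]$ | the operator $(\mathcal L[M]x)_i=\sum_{j\ne i}M_{ij}x_{ij}$ |

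## 2 Algorithm and Main Results

### 2.1 SMACOF and classical scaling

Observed pairs are called edges. Let $\Omega=(\omega_{ij})$, let $L=\mathcal L[\omega]$ be the graph Laplacian, and let $p$ be the sampling rate. Classical scaling forms

$$B=-\frac1{2p}P\,(\omega_{ij}\delta_{ij}^2)_{ij}\,P .$$

The columns of $X^0$ are the top $k$ unit eigenvectors of $B$, multiplied by the square roots of the positive parts of their eigenvalues. SMACOF then iterates $x^{t+1}=(x^t)^+$, where

$$x^+=L^\dagger\Big(\sum_j\omega_{ij}\delta_{ij}s_{ij}\Big)_{i\le n},\qquad s_{ij}=u(x_{ij}). \tag{2.1}$$

If $x_{ij}=0$, we allow any choice $s_{ij}=-s_{ji}$ of norm at most one. The usual choice is zero. Rescaling $x$ by a positive factor does not change $x^+$, so $p$ need not be known.

### 2.2 Main results

Fix $k\ge2$ and $A\ge1$. The following three families are independent of one another.

- The points $z_1,\dots,z_n$ are i.i.d., with a density bounded by $A$ and supported in the unit ball.
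- The indicators $\omega_{ij}=\omega_{ji}$, $i<j$, are i.i.d. Bernoulli$(p)$. We set $\omega_{ii}=0$ and $d=np$.
- The variables $\zeta_{ij}=\zeta_{ji}$, $i<j$, are i.i.d. and centered, with $\mathbb Ee^{\theta\zeta_{ij}}\le e^{\sigma^2\theta^2/2}$ for all $\theta$. Here $0\le\sigma\le A$.

Write $r_{ij}=|z_{ij}|$ and $u_{ij}=u(z_{ij})$. The observations are

$$\delta_{ij}=r_{ij}+\xi_{ij},\qquad \xi_{ij}=r_{ij}^\beta\zeta_{ij},$$

where $\beta=0$ gives additive noise and $\beta=1$ gives multiplicative noise. Negative observations are used as they are. Define

$$H_i=\sum_j\omega_{ij}u_{ij}u_{ij}^\top,\qquad w_i=H_i^{-1}\sum_j\omega_{ij}\xi_{ij}u_{ij}.$$

Thus $w_i$ is the linearized least squares error for $z_i$ when all other points are known. Finally, put

$$\Lambda=n^{1/\log d}\log n,\qquad \tau=\sigma d^{-1-\beta/2}.$$

**Theorem 2.1.** *There are constants $C_0,C$ and $\rho\in(0,1)$ such that the following holds whenever*

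$$d\ge\exp\big(C_0\sqrt{\log n}\big). \tag{2.2}$$

*We have $\Lambda^C\le d^{1/4}$. With probability at least $1-n^{-5}$, the stress attains its minimum, and every global minimizer $\hat x$ satisfies*

$$\operatorname{dist}(\hat x,z+w)\le\frac{\Lambda^C\sigma}{d},\qquad \|w\|_\infty\le C\sigma\sqrt{\frac{\log n}{d}}, \tag{2.3}$$

$$\operatorname{dist}(x^t,\hat x)\le\rho^t+\Lambda^C\tau\qquad\text{for all }t\ge1. \tag{2.4}$$

*With probability at least $1-n^{-5}-nd(\Lambda^C\tau)^k$, the global minimizer is moreover unique up to isometry, every local minimizer within distance $d^{-1/2}$ of it is congruent to it, and*

$$\operatorname{dist}(x^t,\hat x)\le\rho^t\qquad\text{for all }t\ge1. \tag{2.5}$$

For $\sigma=0$ this is exact recovery. For additive $N(0,\sigma^2)$ noise, $w_i$ has law $N(0,\sigma^2H_i^{-1})$ given $(z,\omega)$. This covariance is the inverse Fisher information for $z_i$ when the other points are known.

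If $d$ is a power of $n$, then $\Lambda=O(\log n)$. The last failure probability therefore tends to zero at the thresholds stated in Section 1.1. With complete data and constant $\sigma$, (2.5) holds for multiplicative noise in every dimension $k\ge2$ and for additive noise in every dimension $k\ge3$.

The next result shows that the additive threshold reflects a real change in the landscape.

**Theorem 2.2.** *Let $k\ge3$, $\beta=0$ and $\zeta_{ij}\sim N(0,\sigma^2)$ with $\sigma>0$ fixed. Let the points be uniform on $[-\frac1k,\frac1k]^{k-1}\times[-\frac1{kJ},\frac1{kJ}]$, where $J$ is a sufficiently large fixed integer. There are $C_0,C$, depending on $k,J,\sigma$, such that if (2.2) holds and $d^{k-1}\le n/\Lambda^C$, then with probability tending to one, $S$ has a non-global local minimizer within distance $\Lambda^C/d$ of a global minimizer.*

Theorem 2.2 is proved in Appendix E.

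## 3 Long and Short Edges and the Roadmap of Proof

We show that SMACOF is attracted to any approximate fixed point near $z$, up to an error caused by short edges. We apply this first to $z+w$ and then to $\hat x$.

We write $\tilde O(b)$ for a quantity of norm at most $\Lambda^Cb$. Under (2.2), $\log\Lambda\le3\log d/C_0$. Taking $C_0$ large therefore makes $n$ large and makes every power of $\Lambda$ that occurs at most $d^{1/100}$. Set

$$q=c_0\log d,\qquad \epsilon=\Lambda^{C_1}d^{-1/2},\qquad h=8n^{1/q}\epsilon .$$

We choose $c_0$ small first, then $C_1\ge2$ large, and $C_0$ last. Note that

$$\|x\|_\infty\le n^{1/q}\|x\|_q,\qquad n^{1/q}=\tilde O(1),\qquad d^{-1/2}\le h=\tilde O(d^{-1/2}).$$

### 3.1 Long and short edges

A pair is *short* if $r_{ij}\le h$ and *long* otherwise. Let $\bar r_{ij}=\max(r_{ij},d^{-1/2})$. Define the force

$$F(x)_i=\sum_j\omega_{ij}(\delta_{ij}s_{ij}-x_{ij}),$$

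which equals $-\frac12\nabla_iS(x)$ when no edge has length zero. The forces sum to zero, and on a connected graph $x^+=Px+L^\dagger F(x)$. By the sum rule for generalized gradients (Clarke, 1983), every local minimizer has $F(x)=0$ for some admissible $s$. It is thus a fixed point of (2.1) up to translation.

Let $N_{ij}=(\xi_{ij}/r_{ij})(I-u_{ij}u_{ij}^\top)$ on long pairs and $N_{ij}=0$ on short pairs. Put

$$K=\mathcal L[\omega uu^\top],\qquad \bar K=\tfrac1n\mathcal L[uu^\top],\qquad \mathcal H=K-\mathcal L[\omega N].$$

With $Z_c=PZ$ and $\kappa=1+\beta\operatorname{Var}\zeta_{12}$, the relevant sampling errors are

$$M_1=\frac\Omega d-\frac{\mathbf 1\mathbf 1^\top}n,\quad M_2=\frac Ld-P,\quad M_3=\frac Kd-\bar K,\quad M_4=\frac{\mathcal H}d-\bar K,\quad M_5=\frac B{\kappa n}-\frac{Z_cZ_c^\top}n .$$

**Lemma 3.1.** *With probability at least $1-n^{-6}$, the following hold, with constants independent of $c_0$ and $C_1$.*

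*(a) $\max|\zeta_{ij}|\le\sigma\log n$, and $Z_c^\top Z_c/n\succeq\lambda I$ for a constant $\lambda>0$.*

*(b) For all $i$, $a_0\in\mathbb R$ and $a\in\mathbb R^k$,*

$$\sum_j\omega_{ij}(a_0+\langle a,z_j\rangle)^2\ge cd(a_0^2+|a|^2),\qquad \sum_j\omega_{ij}\frac{1+\zeta_{ij}^2}{\bar r_{ij}^{4/3}}\le Cd,\qquad \sum_j\frac{\omega_{ij}}{\bar r_{ij}^2}\le Cd\log n .$$

*(c) For all $i$, both $\sum_j\omega_{ij}N_{ij}$ and $\sum_{j:\,r_{ij}>h}\omega_{ij}\zeta_{ij}$ are $\tilde O(\sqrt d)$.*

*(d) For $m=1,\dots,5$, we have $\|M_m\|=\tilde O(d^{-1/2})$ and $\|M_m\|_{q\to q}\le\eta:=Ce^{-1/(2c_0)}$. Also $\|M_5Z_c\|_\infty=\tilde O(d^{-1/2})$.*

The proof is in Appendix A. The choice of $c_0$ makes $\eta$ as small a constant as we need.

We work on this event from now on. By (b), all degrees are of order $d$, $H_i\succeq cdI$, and each vertex has $O(h^2d\log n)=\tilde O(1)$ edges with $r_{ij}\le2h$. By (d) the graph is connected, so $S$ is coercive on centered configurations and attains its minimum.

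### 3.2 Local contraction

Section 4 constructs a norm $\|e\|_*=\|e\|_q+C_*\|e\|_2$ with $C_*$ constant. Let $D(x,y)=\min_g\|gx-y\|_*$. Then $D\le C\operatorname{dist}$ and $\operatorname{dist}\le n^{1/q}D$.

Call $y$ an *anchor* if $\|y-z\|_\infty\le\sigma d^{-1/2}\log n$. Every anchor satisfies $\|y-z\|_*\le\epsilon/2$ and $\|y-z\|_\infty\le h/8$. Let $\operatorname{sep}(y)$ be the minimum of $|y_{ij}|$ over edges.

**Lemma 3.2.** *There is a constant $\rho_0<1$ such that, for every anchor $y$, every $x$ with $D(x,y)\le\epsilon$, and all admissible choices of $s$,*

$$D(x^+,y)\le\rho_0D(x,y)+\frac Cd\|F(y)\|_\infty+\tilde O(\tau)\min\Big\{1,\frac{D(x,y)}{\operatorname{sep}(y)}\Big\}.$$

*The minimum is read as $1$ when $\operatorname{sep}(y)=0$.*

### 3.3 The oracle, the initialization and the global minimizers

**Lemma 3.3.** *Except with additional probability $n^{-6}$, we have $\|w\|_\infty\le C\sigma\sqrt{\log n/d}$ and $\|F(z+w)\|_\infty=\tilde O(\sigma)$.*

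**Lemma 3.4.** *Except with additional probability $n^{-6}$, both $D(x^0/\sqrt\kappa,z)$ and $D(\hat x,z)$, for every global minimizer $\hat x$, are $\tilde O(d^{-1/2})$. The hidden exponent does not depend on $C_1$.*

These are proved in Appendices B and C. We fix $C_1$ so that both distances in Lemma 3.4 are at most $\epsilon/2$. Let $\mathcal E$ be the event on which Lemmas 3.1, 3.3 and 3.4 hold.

### 3.4 Separation of the fitted points

**Lemma 3.5.** *If $\Lambda^C\tau\le\ell\le d^{-1/2}$ for a sufficiently large $C$, then*

$$\mathbb P\big(\mathcal E\text{ holds and some global minimizer has }\operatorname{sep}(\hat x)\le\ell\big)\le Cnd\,\ell^k .$$

The proof, in Appendix D, uses (2.3) but no later part of Theorem 2.1.

### 3.5 Proof of the main theorem

*Proof of Theorem 2.1.* Work on $\mathcal E$. By Lemma 3.3, $y=z+w$ is an anchor. A global minimizer is a fixed point with $D(\hat x,y)\le\epsilon$. Since $\tau\le\sigma/d$, Lemma 3.2 gives $(1-\rho_0)D(\hat x,y)=\tilde O(\sigma/d)$. This proves (2.3).

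After an isometry, $\hat x$ is therefore itself an anchor, and $F(\hat x)=0$. Replacing $x^0$ by $x^0/\sqrt\kappa$ leaves later iterates unchanged and gives $D(x^0,\hat x)\le\epsilon$. As long as $D(x^t,\hat x)\le\epsilon$, Lemma 3.2 yields

$$D(x^{t+1},\hat x)\le\rho_0D(x^t,\hat x)+\tilde O(\tau).$$

The last term is at most $(1-\rho_0)\epsilon$, so the condition persists for all $t$. Summing the recursion and using $n^{1/q}\epsilon\le1$ proves (2.4).

Now take $\ell=\Lambda^C\tau$ with $C$ large. If $\tau=0$ or $\operatorname{sep}(\hat x)>\ell$, the last term in Lemma 3.2 is at most $\frac{1-\rho_0}2D(x,\hat x)$. Hence, with $\rho=(1+\rho_0)/2$,

$$D(x^+,\hat x)\le\rho D(x,\hat x)\qquad\text{whenever }D(x,\hat x)\le\epsilon .$$

This gives (2.5). It also shows that every fixed point in this region is congruent to $\hat x$. The region contains all global minimizers and all $x$ with $\operatorname{dist}(x,\hat x)\le d^{-1/2}$. Lemma 3.5 bounds the exceptional probability. ∎

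## 4 Proof of Lemma 3.2

### 4.1 Key lemmas

Let $\Pi$ be the orthogonal projection onto the infinitesimal isometries $(Wz_i+b)_{i\le n}$, where $W$ is skew-symmetric. By Lemma 3.1(a),

$$\Pi e=(Wz_i+b)_{i\le n}\quad\Longrightarrow\quad \|W\|+|b|\le C\|\Pi e\|_2 . \tag{4.1}$$

Put $T=I-\bar K$ and $\gamma=\lambda/4$.

**Lemma 4.1.** *For a suitable constant $C_*$, every $e$ satisfies $\|(T-\Pi)e\|_*\le(1-\gamma/2)\|e\|_*$.*

*Proof.* We have $0\preceq\bar K\preceq I$ and $\bar K\Pi=0$. Suppose first that $\Pi e=0$. Then its matrix $E$ is centered and $Z_c^\top E$ is symmetric.

Let $V_{ij}=\langle z_{ij},e_{ij}\rangle$. Since $PVP=-(Z_cE^\top+EZ_c^\top)$,

$$\|V\|_F^2\ge2\|Z_cE^\top\|_F^2+2\operatorname{tr}\big((Z_c^\top E)^2\big)\ge2\lambda n^2\|e\|_2^2 .$$

As $r_{ij}\le2$, it follows that

$$\frac1n\sum_i\langle e_i,(\bar Ke)_i\rangle=\frac1{2n^2}\sum_{i\ne j}\langle u_{ij},e_{ij}\rangle^2\ge\gamma\|e\|_2^2 .$$

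Therefore $\|(T-\Pi)e\|_2\le(1-\gamma)\|e\|_2$ for every $e$.

Next, $\bar H_i=\frac1n\sum_{j\ne i}u_{ij}u_{ij}^\top$ satisfies $\gamma I\preceq\bar H_i\preceq I$, and

$$(Te)_i=(I-\bar H_i)e_i+\frac1n\sum_{j\ne i}u_{ij}u_{ij}^\top e_j .$$

With (4.1), this gives $\|(T-\Pi)e\|_q\le(1-\gamma)\|e\|_q+C\|e\|_2$. Take $C_*=2C/\gamma$ and combine the two bounds. ∎

**Lemma 4.2.** *Let $y$ be an anchor, let $\|x-z\|_\infty\le h/4$, and put $\Delta=x-y$. Then*

$$\|F(x)-F(y)+\mathcal H\Delta\|_\infty\le\tilde O(\sqrt d)\|\Delta\|_\infty+\tilde O(d\tau)\min\Big\{1,\frac{\|\Delta\|_\infty}{\operatorname{sep}(y)}\Big\}.$$

*Proof.* On a long edge, the force $f(v)=\delta_{ij}u(v)-v$ has derivative $-u_{ij}u_{ij}^\top+N_{ij}$ at $v=z_{ij}$. Its second derivative is $\tilde O(r_{ij}^{-2})$ on the ball $|v-z_{ij}|\le h/2$, which contains $x_{ij}$ and $y_{ij}$. The edge therefore contributes $\tilde O(h/r_{ij}^2)\|\Delta\|_\infty$. By Lemma 3.1(b), these contributions sum to $\tilde O(\sqrt d)\|\Delta\|_\infty$ at each vertex.

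On a short edge,

$$\big|\delta_{ij}-|y_{ij}|\big|\le2\|y-z\|_\infty+h^\beta\sigma\log n=\tilde O(d\tau). \tag{4.2}$$

The directions $s_{ij}$ and $s'_{ij}$ chosen at $x$ and $y$ satisfy $|s_{ij}-s'_{ij}|\le2\min\{1,|\Delta_{ij}|/|y_{ij}|\}$. The contribution of the edge is thus at most

$$|\Delta_{ij}|+|\delta_{ij}||s_{ij}-s'_{ij}|\le3|\Delta_{ij}|+\tilde O(d\tau)\min\{1,|\Delta_{ij}|/|y_{ij}|\}.$$

Each vertex has $\tilde O(1)$ short edges. ∎

### 4.2 Proof of the contraction

The iteration commutes with isometries, up to translation. We may therefore assume that $\Delta=x-y$ has $\|\Delta\|_*=D(x,y)$. Then $\|\Delta\|_\infty\le h/8$, so Lemma 4.2 applies.

On centered vectors, $dL^\dagger=(I+M_2)^{-1}$, which is within $2\eta$ of the identity in the $q\to q$ norm. Also $\mathcal H/d=\bar K+M_4$, $\|\bar K\|_{q\to q}\le2$, and $\tilde O(d^{-1/2})\|\Delta\|_\infty\le\eta\|\Delta\|_q$. Hence the translate $x+L^\dagger F(x)$ of $x^+$ equals $y+T\Delta+R$, where

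$$\|R\|_q\le C\eta\|\Delta\|_q+\frac Cd\|F(y)\|_\infty+\tilde O(\tau)\min\Big\{1,\frac{D(x,y)}{\operatorname{sep}(y)}\Big\}.$$

Write $\Pi\Delta=(Wz_i+b)_{i\le n}$, and apply the isometry $v\mapsto Qv-b$ with $Q=\exp(-W)$. The result differs from $y$ by

$$(T-\Pi)\Delta+QR+(Q-I+W)z+(Q-I)(y-z+T\Delta).$$

By (4.1), the last two terms have $\ell_q$ norm at most $Ch\|\Delta\|_q$. Lemma 4.1 now gives the claim with $\rho_0=1-\gamma/4$, since $\eta$ and $h$ are small. ∎

## 5 Discussion

SMACOF with classical scaling attains the first-order oracle error from $n^{1+o(1)}$ distances. With polynomially more data it solves the noisy stress problem exactly. In between, spurious local minima can exist at a scale far below the statistical error.

Several cases remain open. We do not reach $O(n\log n)$ observations, because passing from $\ell_q$ to $\ell_\infty$ costs a factor $\exp(C\log n/\log d)$. For additive noise of constant level in the plane, we prove (2.3) and (2.4) but not exact optimality. Theorem 2.2 does not assert that SMACOF selects a spurious minimum from its usual start. Finally, we do not treat $k=1$ or sampling restricted to nearby pairs.

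## Appendix A. Proof of Lemma 3.1

We use two standard bounds for symmetric matrices of dimension at most $(k+1)n$ (Tropp, 2012). Each holds with probability at least $1-n^{-10}$.

- For independent centered $Y_a$ with $\|Y_a\|\le b$, we have $\|\sum Y_a\|\le C(\|\sum\mathbb EY_a^2\|\log n)^{1/2}+Cb\log n$.
- For deterministic $Y_a$ and independent $\zeta_a$ as in Section 2.2, we have $\|\sum\zeta_aY_a\|\le C\sigma(\|\sum Y_a^2\|\log n)^{1/2}$.

When applying the first bound, we truncate $\zeta_{ij}$ at $\sigma\log n$. This changes probabilities and expectations by less than any fixed power of $1/n$.

**Parts (a) and (b).** The bound on $\max|\zeta_{ij}|$ is a union bound. A slab of width $b$ has probability at most $Cb$, so the second moment matrix of $(1,z_1)$ is bounded below by a constant. Bernstein's inequality then gives the covariance bound and the first bound in (b).

Given $z_i$, the summands in each of the other two sums are independent. Since $\mathbb P(r_{ij}\le b\mid z_i)\le Cb^k$ and $k\ge2$, the sums have expectations $O(d)$ and $O(d\log d)$. Their summands are at most $Cd^{2/3}\log^2n$ and $d$, respectively. Bernstein's inequality gives both claims.

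**Part (c).** Condition on $(z,\omega)$, and combine the second matrix bound with (b).

**Part (d).** The summand of $\mathcal L[M]$ belonging to a pair is $Y_{ij}=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\otimes M_{ij}$, where $\mathbf e_i$ are the coordinate vectors. These summands satisfy

$$\Big\|\sum\mathbb EY_{ij}^2\Big\|\le4\max_i\sum_j\mathbb E\|M_{ij}\|^2 .$$

Given $z$, Bernstein's inequality shows that $\Omega$, $L$, $K$ and $(\omega_{ij}\delta_{ij}^2)$ differ from their means by $\tilde O(\sqrt d)$ in spectral norm. Given $(z,\omega)$, the second matrix bound and (b) give $\|\mathcal L[\omega N]\|=\tilde O(\sqrt d)$. The relevant conditional means are

$$\mathbb EL=dP,\qquad \mathbb EK=d\bar K,\qquad \mathbb EB=\kappa Z_cZ_c^\top+\tfrac12(1-\beta)\operatorname{Var}(\zeta_{12})P .$$

This proves the spectral bounds. Scalar Bernstein, applied to each row, bounds $\|M_5Z_c\|_\infty$.

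By (b), all five operators have $\infty\to\infty$ norm at most $C$. Their spectral norms are at most $d^{-1/4}$. The Riesz–Thorin theorem, with equivalence of norms on $\mathbb R^k$, gives

$$\|M_m\|_{q\to q}\le C\|M_m\|^{2/q}\|M_m\|_{\infty\to\infty}^{1-2/q}\le Cd^{-1/(2q)}=Ce^{-1/(2c_0)}. \qquad∎$$

## Appendix B. Proof of Lemma 3.3

Condition on $(z,\omega)$. The vector $w_i$ is linear in the noise, and its squared coefficients sum to $O(1/d)$. This gives the bound on $\|w\|_\infty$.

Apply Lemma 4.2 with anchor $z$ and $x=z+w$. Since $F(z)_i=H_iw_i$,

$$F(z+w)_i=\sum_j\omega_{ij}u_{ij}u_{ij}^\top w_j+\Big(\sum_j\omega_{ij}N_{ij}\Big)w_i-\sum_j\omega_{ij}N_{ij}w_j+\tilde O(\sigma).$$

In the first sum, the coefficient of $\zeta_{jm}$ has norm at most $C\omega_{jm}(\omega_{ij}+\omega_{im})/d$. The squared coefficients sum to $O(1)$, so this term is $\tilde O(\sigma)$. The second term is $\tilde O(\sigma)$ by Lemma 3.1(c).

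For the third term, write $w_j=w_j^{(i)}+\omega_{ij}\xi_{ij}H_j^{-1}u_{ji}$. The vectors $w_j^{(i)}$, $j\ne i$, are independent of the noise on edges at $i$, and they are $\tilde O(\sigma d^{-1/2})$. Conditionally on them, the sub-Gaussian bound and Lemma 3.1(b) give

$$\sum_j\omega_{ij}N_{ij}w_j^{(i)}=\tilde O(\sqrt d)\max_j|w_j^{(i)}|=\tilde O(\sigma).$$

The remainder is at most $\tilde O(\sigma/d)\sum_j\omega_{ij}\|N_{ij}\|=\tilde O(\sigma)$. A union bound over $i$ finishes the proof. ∎

## Appendix C. Proof of Lemma 3.4

We use Lemma 5.4 of Tu et al. (2016): for all $X,Y\in\mathbb R^{n\times k}$,

$$\min_{Q\in\mathsf O(k)}\|XQ-Y\|_F^2\le\frac{\|XX^\top-YY^\top\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(Y^\top Y)}. \tag{C.1}$$

### C.1 The initialization

Let $X=X^0/\sqrt\kappa$. By Weyl's inequality, $X^\top X/n\succeq(\lambda/2)I$ and $\|XX^\top-Z_cZ_c^\top\|\le2n\|M_5\|$. This difference has rank at most $2k$. After an orthogonal change of coordinates, (C.1) gives $\|X-Z_c\|_2=\tilde O(d^{-1/2})$ in the normalized configuration norm.

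The eigenvector equation $BX/\kappa=XX^\top X$ can be rewritten as

$$(X-Z_c)\frac{X^\top X}n=Z_c\frac{(Z_c-X)^\top X}n+M_5Z_c+M_5(X-Z_c).$$

Hence $(\lambda/2-\eta)\|X-Z_c\|_q=\tilde O(d^{-1/2})$, as required.

### C.2 Average error of a global minimizer

A centered global minimizer is a fixed point of (2.1). Since $\sum_j\omega_{ij}|\delta_{ij}|\le Cd$, the bound on $M_2$ gives $\|\hat x\|_q\le C$. Thus $\|\hat x\|_\infty\le R_0:=Cn^{1/q}$.

Condition on $z$, fix $x$ with $\|x\|_\infty\le R_0$, and put $a_{ij}=|x_{ij}|-r_{ij}$. Then

$$S(x)-S(z)=\sum_{i<j}\omega_{ij}(a_{ij}^2-2a_{ij}\xi_{ij}).$$

For $\theta=1/(16A^2R_0^2)$,

$$\mathbb Ee^{-\theta\omega_{ij}(a_{ij}^2-2a_{ij}\xi_{ij})}\le1-p+pe^{-\theta a_{ij}^2/2}\le e^{-p\theta a_{ij}^2/4}.$$

Apply Markov's inequality on an $n^{-5}$-net of these configurations, which has $e^{O(n\log n)}$ elements. The discretization error is at most one by Lemma 3.1(a). With probability at least $1-n^{-10}$, all such $x$ therefore satisfy

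$$S(x)-S(z)\ge\frac p4\sum_{i<j}a_{ij}^2-\tilde O(n).$$

At $x=\hat x$ the left side is nonpositive, so $\sum a_{ij}^2=\tilde O(n^2/d)$. Moreover,

$$\hat X\hat X^\top-Z_cZ_c^\top=-\tfrac12P\,(|\hat x_{ij}|^2-r_{ij}^2)_{ij}\,P .$$

By (C.1), after an isometry the error $e=\hat x-z$ satisfies

$$\|e\|_2=\tilde O(d^{-1/2}),\qquad \|e\|_\infty\le R_0+2. \tag{C.2}$$

### C.3 From average error to maximum error

Fix $i$ with $|e_i|\ge d^{-1/2}$, and define

$$\alpha_j=|\hat x_i-z_j|-r_{ij},\qquad \alpha_j'=|z_i-\hat x_j|-r_{ij},\qquad m_j=a_{ij}-\alpha_j-\alpha'_j .$$

Both $|\alpha'_j|$ and $|a_{ij}-\alpha_j|$ are at most $|e_j|$. Moving $\hat x_i$ to $z_i$ cannot lower the stress, so $\sum_j\omega_{ij}(a_{ij}-\xi_{ij})^2\le\sum_j\omega_{ij}(\alpha'_j-\xi_{ij})^2$. Consequently

$$\sum_j\omega_{ij}\alpha_j^2\le4\sum_j\omega_{ij}|e_j|^2+4\sum_j\omega_{ij}\xi_{ij}\alpha_j+4\sum_j\omega_{ij}\xi_{ij}m_j. \tag{C.3}$$

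*The left side.* If $|e_i|>8$, then $\alpha_j\ge|e_i|/2$. Otherwise $|\alpha_j|\ge|\langle e_i,\hat x_i+z_i-2z_j\rangle|/12$. In both cases Lemma 3.1(b) bounds the left side below by $cd|e_i|^2$.

*The term with $\alpha_j$.* For fixed $v$, the numbers $|v-z_j|-r_{ij}$ are at most $|v-z_i|$ in absolute value. Apply the sub-Gaussian bound on an $n^{-5}$-net of $\{|v|\le R_0+3\}$, simultaneously for all $i$. This gives $\sum_j\omega_{ij}\xi_{ij}\alpha_j=\tilde O(\sqrt d)|e_i|$.

*The term with $m_j$.* We always have $|m_j|\le2\min(|e_i|,|e_j|)$. If both errors are at most $r_{ij}/4$, the Hessian bound for the Euclidean norm gives $|m_j|\le2|e_i||e_j|/r_{ij}$. Together these yield

$$|m_j|\le\frac{8|e_i||e_j|}{\max(r_{ij},|e_i|,|e_j|)}\le\frac{8|e_i||e_j|}{\bar r_{ij}} .$$

Let $\mu_i=(d^{-1}\sum_j\omega_{ij}|e_j|^4)^{1/4}$. By Hölder's inequality and Lemma 3.1(b), the first and last sums on the right of (C.3) are at most $Cd\mu_i^2$ and $Cd\mu_i|e_i|$. Therefore

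$$|e_i|^4\le C\mu_i^4+\tilde O(d^{-2}),$$

where $C$ does not depend on $c_0$. This also holds trivially when $|e_i|<d^{-1/2}$.

Put $\varphi_i=|e_i|^4$. The bound on $M_1$ gives $\|\varphi\|_q\le C\|\varphi\|_1+C\eta\|\varphi\|_q+\tilde O(d^{-2})$. We may assume $C\eta\le1/2$. Since $\|\varphi\|_1\le\|e\|_\infty^2\|e\|_2^2$, (C.2) yields

$$\|e\|_\infty^4\le n^{1/q}\|\varphi\|_q=\tilde O\big(\|e\|_\infty^2/d+d^{-2}\big).$$

Hence $\|e\|_\infty=\tilde O(d^{-1/2})$. ∎

## Appendix D. Proof of Lemma 3.5

We first record how the force on a long edge depends on the true positions. For $|v|,|b|\le h/4$, let

$$\Phi_{im}(v,b)=\big(|z_{im}-v|+|z_{im}-v|^\beta\zeta_{im}\big)\,u(z_{im}-v+b)-(z_{im}-v+b).$$

This is the force when the true difference is $z_{im}-v$ and the error in the fitted difference is $b$. Its second derivatives are $\tilde O(r_{im}^{-2})$. Its derivative in $v$ at $(0,0)$ is $-\Psi_{im}$, where $\Psi_{im}=N_{im}$ if $\beta=0$ and $\Psi_{im}=\zeta_{im}I$ if $\beta=1$. Thus

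$$\Phi_{im}(0,b)-\Phi_{im}(v,b)=\Psi_{im}v+\tilde O\big(h|v|/r_{im}^2\big). \tag{D.1}$$

Fix a pair $\{i,j\}$. Condition on $\omega$, on $\zeta$ and on all points except $z_i$, and suppose $\omega_{ij}=1$. Let $\mathcal Z$ be the set of values of $z_i$ for which $\mathcal E$ holds and some global minimizer has $|\hat x_{ij}|\le\ell$. We claim that $\mathcal Z$ has diameter at most $6\ell$.

Take $z_i,z_i'\in\mathcal Z$, with true configurations $z,z'$ and corresponding minimizers $x,x'$. By (2.3), we may align each minimizer so that it is an anchor for its own data. Both $z_i$ and $z_i'$ then lie within $\ell+2\sigma d^{-1/2}\log n$ of $z_j$. Hence $v=z_i-z_i'$ satisfies $|v|\le h/4$.

Let $e=x'-z'$ and $y=z+e$. Thus $y$ is $x'$ with its $i$th point moved by $v$, and it is an anchor for the data generated by $z$. Compare $F(y)$ for these data with the vanishing force at $x'$ for the data generated by $z'$. Using the same directions on all other edges, only the edges at $i$ differ.

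On the $\tilde O(1)$ short edges at $i$, both forces are $\tilde O(d\tau)$, as in (4.2). On a long edge $\{i,m\}$, the difference is given by (D.1) with $b=e_{im}$, and so it is $\tilde O(\sqrt d\,|v|)$. By Lemma 3.1(b) and (c), the sum of these differences over $m$ is also $\tilde O(\sqrt d\,|v|)$. Therefore

$$\|F(y)\|_\infty=\tilde O\big(\sqrt d\,|v|+d\tau\big).$$

Since $x$ is a fixed point with $D(x,y)\le\epsilon$, Lemma 3.2 gives

$$\operatorname{dist}(x,y)=\tilde O\big(d^{-1/2}|v|+\tau\big)\le|v|/4+\ell/2 .$$

Now $y_{ij}=x'_{ij}+v$, so

$$|v|-\ell\le|y_{ij}|\le|x_{ij}|+2\operatorname{dist}(x,y)\le2\ell+|v|/2 .$$

This proves the claim. The density bound gives conditional probability at most $C\ell^k$ that $z_i\in\mathcal Z$. Multiply by $\mathbb P(\omega_{ij}=1)=p$ and sum over pairs. ∎

## Appendix E. Proof of Theorem 2.2

We find two adjacent points that almost collide and show that they can separate in two opposite directions. Constants may now depend on $J$ and $\sigma$, and all events used have probability tending to one. Put $\vartheta=\Lambda^{-C_2}$ with $C_2$ large. The exponents hidden in $\tilde O$ do not depend on $C_2$.

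### E.1 A reference configuration

Tile the box by cubes of side $\ell_1\asymp d^{-3/5}$. Independently for each $i$, draw $z_i^\circ$ uniformly from the cube containing $z_i$. Then $(z^\circ,\omega,\zeta)$ also follows our model, and we assume $\mathcal E$ for both data sets. A superscript $\circ$ refers to the second one.

Call a pair *near* if $|z_{ij}^\circ|\le h$ and *far* otherwise. Let $G$ and $G^\circ$ be the forces exerted by far edges under the two data sets. For $x,x'$ within $h/4$ of $z$,

$$\|G(x)-G(x')+\mathcal H(x-x')\|_\infty=\tilde O(\sqrt d)\|x-x'\|_\infty. \tag{E.1}$$

Indeed, edges that are both far and long are treated as in Lemma 4.2. Each vertex has $\tilde O(1)$ other edges. Each of these contributes $\tilde O(1/h)\|x-x'\|_\infty$, because far edges have $r_{ij}\ge0.9h$. The same estimate holds for the second data set.

By (E.1) and Lemmas 3.1(d) and 4.1, the map

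$$e\mapsto e+(I-\Pi^\circ)G^\circ(z^\circ+e)/d$$

contracts $\|\cdot\|_*$ by a constant factor on $\{\Pi^\circ e=0,\ \|e\|_*\le\epsilon\}$. It moves $0$ by $O(\sqrt{\log n/d})$, since $G^\circ(z^\circ)_i=H_i^\circ w_i^\circ+\tilde O(1)$. It therefore has a fixed point with $\|e\|_\infty\le h/\log n$.

At this point $G^\circ(z^\circ+e)=(Wz_i^\circ+b)_i$ for some skew $W$. Total force and torque vanish, so this vector is orthogonal to $(W(z_i^\circ+e_i)+b)_i$. By (4.1) and the smallness of $e$, it must be zero. We may thus choose $e$, as a function of $z^\circ$ and the far data alone, with

$$G^\circ(z^\circ+e)=0,\qquad \|e\|_\infty\le h/\log n .$$

Set $e=0$ if no such vector exists.

Put $y=z+e$ and $v=z-z^\circ$. Applying (D.1) at $z^\circ$ gives

$$G(y)_i=\sum_m\omega_{im}N^\circ_{im}v_{im}+\tilde O(dh\ell_1).$$

Given $(z,z^\circ,\omega)$, the sum is sub-Gaussian and is $\tilde O(\sqrt d\,\ell_1)$. Hence

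$$\|G(y)\|_\infty=\tilde O(d^{-1/10}). \tag{E.2}$$

### E.2 An isolated near collision

The matrix $\mathbb E\,u(a-z_1)u(a-z_1)^\top$ is continuous in $a$. At $a=0$ it is diagonal with trace one, its first $k-1$ entries are equal, and its last entry tends to zero as $J\to\infty$. Its smallest eigenvalue is therefore simple for large $J$. By Bernstein's inequality, $H_i/d$ is uniformly within $o(1)$ of its value at $a=z_i$. So there is a fixed neighborhood $U$ of $0$ such that, whenever $z_i^\circ,z_j^\circ\in U$, the two largest eigenvalues of $H_i^{-1}+H_j^{-1}$ satisfy

$$\lambda_1-\lambda_2\ge c/d. \tag{E.3}$$

Each vertex belongs to $O(nh^k+\log n)$ near pairs. Since $k\ge3$ and $d^2\le n$, it has a near edge with conditional probability $\tilde O(d^{-1/2})$. Let $V_0$ be the set of vertices having a near edge. Markov's inequality gives $|V_0|=\tilde O(nd^{-1/2})$. Far edges are independent of near edges given $z^\circ$, so every vertex has $\tilde O(\sqrt d)$ neighbors in $V_0$.

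Let $\ell_2=\vartheta^2/d$. We claim that some near edge $\{i,j\}$ satisfies

$$|y_{ij}|\le\ell_2,\qquad \zeta_{ij}\in[\sigma,2\sigma],\qquad z_i^\circ,z_j^\circ\in U, \tag{E.4}$$

and shares no endpoint with another near edge.

Condition on $z^\circ$ and the far data. The $y_m$ are then independent and uniform on known cubes of side $\ell_1$, and the near data are independent of them. Sort the at least $cn$ indices with $z_m^\circ\in U$ by the centers of their cubes, using a grid of mesh $\ell_1/2$. Since $n\ell_1^k\ge cn^{1/10}$, we can form $\asymp\ell_1^{-k}$ disjoint groups, each of size $\asymp n\ell_1^k$ and lying in one grid cell.

A pair in one group is near, and it has $|y_{ij}|\le\ell_2$ with probability $\asymp(\ell_2/\ell_1)^k$. The corresponding upper bound also holds given $y_i$. Let $Y$ count the edges within groups that satisfy (E.4). Then

$$\mathbb EY\asymp nd\,\ell_2^k=nd^{1-k}\vartheta^{2k}\to\infty,\qquad \operatorname{Var}Y\le\mathbb EY+C(\mathbb EY)^2/n,$$

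where the last term accounts for pairs sharing a vertex. The expected number of counted edges that meet another near edge is $\tilde O(d^{-1/2})\mathbb EY$. Chebyshev's and Markov's inequalities prove the claim. Fix such an edge $\{i,j\}$.

### E.3 Almost minimizing configurations

By (4.1) and the inverse function theorem, each $x$ within $h$ of $y$ has a unique isometry $g$ near the identity with $\Pi(gx-y)=0$. It depends continuously on $x$ and moves each point by at most $C\|\Pi(x-y)\|_2$. We call $gx$ the normalization of $x$. Consider the compact set

$$\mathcal K=\big\{x:\ \Pi(x-y)=0,\ \ \|x-y\|_\infty\le h/8,\ \ S(x)\le\min S+\vartheta/d\big\}.$$

By (2.3), it contains a global minimizer $\hat x$.

The identity $\Delta=(T-\Pi)\Delta+\Pi\Delta+\bar K\Delta$ and Lemmas 3.1(d) and 4.1 give, for every $\Delta$ and for $M\in\{\mathcal H,K\}$,

$$\|\Delta\|_\infty=\tilde O\big(\|M\Delta\|_\infty/d+\|\Pi\Delta\|_2\big). \tag{E.5}$$

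Let $x\in\mathcal K$, and write $\Delta=x-y$ and $S(x)=\min S+\vartheta'/d$. Moving point $m$ a distance $b\le1/d$ in the direction of $G(x)_m$ changes $S$ by at most

$$-2b|G(x)_m|+Cdb^2+\tilde O(b)\mathbf 1\{m\in V_0\}.$$

Take $b=\sqrt{\vartheta'}/d$, or let $b\to0$ if $\vartheta'=0$. This gives $|G(x)_m|\le C\sqrt{\vartheta'}+\tilde O(1)\mathbf 1\{m\in V_0\}$.

Let $f$ be the restriction of $G(x)$ to $V_0$, and put $\alpha=\sqrt{\vartheta'}+d^{-1/10}$. From (E.1), (E.2) and (E.5),

$$\|\Delta\|_\infty=\tilde O(1/d),\qquad \|\mathcal H\Delta+f\|_\infty=\tilde O(\alpha). \tag{E.6}$$

Let $\mathcal O=\mathcal H-\operatorname{diag}(H_m)$. Suppose that $\Delta'$ is supported on $V_0$ and has entries $\tilde O(1/d)$. Cauchy–Schwarz, Lemma 3.1(b) and (c), and the bounds on $V_0$ give

$$\|\mathcal O\Delta'\|_\infty=\tilde O(d^{-1/4}),\qquad \|\Delta'\|_2=\tilde O(d^{-5/4}). \tag{E.7}$$

Take $\Delta'_m=-H_m^{-1}f_m$. Then (E.5)–(E.7) yield $\|\Delta-\Delta'\|_\infty=\tilde O(\alpha/d)$. Since $\|\mathcal O\|_{\infty\to\infty}\le Cd$, we conclude that

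$$\|\mathcal O\Delta\|_\infty=\tilde O(\alpha). \tag{E.8}$$

### E.4 Two wells

Replace $(x_i,x_j)$ by $(y_i+a,y_j+b)$, where $a,b=\tilde O(1/d)$, and keep all other points fixed. By (E.1), (E.2), (E.7) and (E.8), the far forces on these points are $-H_ia+\tilde O(\alpha)$ and $-H_jb+\tilde O(\alpha)$. Integrating them and adding the edge $\{i,j\}$ gives

$$S=\text{const}+\mathcal Q(a,b)+\tilde O(\alpha/d)+O(\vartheta^2/d), \tag{E.9}$$

where

$$\mathcal Q(a,b)=a^\top H_ia+b^\top H_jb-2\zeta_{ij}|a-b| .$$

Let $\nu$ be the top unit eigenvector of $H_i^{-1}+H_j^{-1}$. Writing the norm as a maximum of linear functions shows that $\min\mathcal Q=-\zeta_{ij}^2\lambda_1$, attained at $a,b=O(1/d)$. Separating the component along $\nu$ similarly gives

$$\mathcal Q(a,b)\ge-\zeta_{ij}^2\lambda_2-2\zeta_{ij}|\langle a-b,\nu\rangle| .$$

For $C_2$ large, the errors in (E.9) are $o(1/d)$. Since $S(x)$ is within $\vartheta/d$ of the minimum, (E.3) forces $|\langle\Delta_{ij},\nu\rangle|\ge c/d$ for every $x\in\mathcal K$. The sign of this inner product splits $\mathcal K$ into two disjoint compact parts.

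Both parts are nonempty. Start from $\hat x$, for which $\alpha=d^{-1/10}$, and replace $(\Delta_i,\Delta_j)$ by its negative. Since $\mathcal Q$ is even, the stress rises by at most $\tilde O(d^{-11/10})+O(\vartheta^2/d)\le\vartheta/d$. Normalization then moves each point by $\tilde O(n^{-1/2}/d)$, which preserves the reversed sign.

Let $x^*$ minimize $S$ on the part that does not contain $\hat x$. By (E.6), it is within $\tilde O(1/d)$ of both $y$ and $\hat x$. Any sufficiently close configuration of smaller stress would, after normalization, lie in the same part. Hence $x^*$ is a local minimizer of $S$.

It remains to show that $x^*$ is not global. Given $(z,\omega)$, the vector of observations has a density. Almost every point of Euclidean space has a unique nearest point in a given closed set, so almost surely all global minimizers have the same edge lengths.

Suppose $x^*$ were global, and put $\Delta^*=x^*-\hat x\ne0$. Then $\langle x^*_{lm}+\hat x_{lm},\Delta^*_{lm}\rangle=0$ on every edge, and hence

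$$|\langle u_{lm},\Delta^*_{lm}\rangle|\le Ch\|\Delta^*\|_\infty/\bar r_{lm}.$$

Lemma 3.1(b) gives $\|K\Delta^*\|_\infty\le Cdh\|\Delta^*\|_\infty$. Since $\Pi\Delta^*=0$, (E.5) forces $\Delta^*=0$, a contradiction. ∎
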